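# The Worst-Case Cost of Fixing the Mamba-3 Integration Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Mamba-3 models lose little when the trapezoidal parameter $\lambda$ is fixed at $1/2$ before training, and Chang et al. (2026) trace this to compensation by the $B$ and $C$ projections. We determine how far compensation can go within one layer. A student with $H$ fixed-$\lambda$ heads imitates, in mean square, a teacher with $K$ learned-$\lambda$ heads. All heads are single-input, single-output. Token values carry independent random signs, and adjacent tokens have different labels. The student may refit every other parameter and use any state size, but the summed output energy of its heads must stay within a fixed multiple of the teacher's. For $H\le2K$, we prove that the worst-case relative squared error is exactly $1-H/(5K)$ at every fixed $\lambda\in(0,1)$. A layer of the same width can thus miss four fifths of the teacher's output energy. The constant $1/5$ becomes $1/2$ at $\lambda=0$ and $0$ at $\lambda=1$. For one teacher head and $H\ge3$ student heads with fixed $\lambda\in(0,1)$, the error is exactly $H/(H^2-H+1)$, so no finite width removes it. The energy bound is unnecessary for one student head. It cannot be dropped in general, since $2K$ heads with fixed $\lambda<1$ reproduce the teacher exactly by canceling one another.

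## 1 Introduction

Mamba-3 divides each integration step between the current and previous tokens through a learned parameter $\lambda$ (Lahoti et al., 2026). Chang et al. (2026) find that resetting $\lambda$ to $1/2$ damages a trained model, mostly through its current-token term. They also find that models trained at $\lambda=1/2$ suppress this term with nearly orthogonal $B$ and $C$ projections and reach almost the same loss. Can the other parameters of a layer always take over the work of $\lambda$?

A lower bound must survive every change of those parameters. Section 2 therefore lets a fixed-$\lambda$ student choose its step sizes, decays, rotations, projections, gate and skip term as arbitrary functions of the token. Its state size and head dimension are unlimited. We limit the number of heads and their summed output energy, which controls how much they can cancel one another.

Section 3 gives the worst-case error on sequences with random signs and no adjacent repeats. For any finite energy bound and up to twice the teacher's width, a head with fixed $\lambda\in(0,1)$ is worth exactly one fifth of a learned head. The upper bound uses random directed cuts of the vocabulary. The lower bound uses a teacher with state size four and shows that no student does better.

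Section 4 locates this cost. A large state can correct the current-token term and the two nearest past tokens exactly, which agrees with the compensation observed in short-horizon heads. The error that survives refitting lies in the weights of more distant tokens.

## 2 The rule after refitting

This section defines the approximation problem and identifies the constraint that a fixed rule imposes.

A single-input, single-output (SISO) head maps each token $u$ to an SSM input $x(u)\in\mathbb R^P$ and projections $B(u),C(u)\in\mathbb R^N$. It also assigns a step size $\Delta(u)>0$, a decay $q(u)>0$, rotation angles $\omega(u)$ and a parameter $\lambda(u)\in[0,1]$. Let $\mathbf R(\omega)$ rotate the $N/2$ coordinate planes, and set

$$
\gamma=\lambda\Delta,\qquad \beta=(1-\lambda)\Delta,\qquad
F_{ij}=C(u_i)^\top\prod_{l=j+1}^{i}e^{-q(u_l)}\mathbf R(\omega(u_l))\,B(u_j).
$$

Our $\beta$ omits the decay factor that Lahoti et al. include in theirs. The unrolled SSM output is

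$$
y_i=\gamma(u_i)F_{ii}\,x(u_i)+\sum_{j<i}\bigl[\gamma(u_j)+\beta(u_{j+1})\bigr]F_{ij}\,x(u_j)
\tag{1}
$$

(Chang et al., 2026, Section 2). We call $a=u_j$ the *source* and $b=u_{j+1}$ its *successor*, and write the past-token weight as $\gamma_a+\beta_b$.

The transitions commute, so $F_{ij}$ does not depend on the order of the tokens strictly between $j$ and $i$. Only $\beta_b$ can tell which of them is the successor. A learned rule chooses $\gamma$ and $\beta$ separately, while a fixed $\lambda\in(0,1)$ makes them proportional.

A **task** consists of a finite set of labels, a distribution on label sequences of a fixed length, and a **teacher** with $K$ heads. Adjacent labels must differ. A token is a label together with an independent uniform sign. The teacher's parameters depend only on the label, except that its SSM inputs are multiplied by the sign. Its output $Y$ concatenates the outputs of the $K$ heads. We write $\|Y\|^2$ for the expected squared norm summed over positions, and assume it is positive.

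A **student** has $H$ SISO heads with $\lambda\equiv\mu$. Their state sizes and head dimensions are arbitrary, and their other parameters are arbitrary functions of the token. Head $g$ contributes

$$
Y_i^g=L^g(u_i)\,y_i^g+d^g(u_i).
$$

The arbitrary matrix $L^g(u)$ covers the gate and output projection. The arbitrary vector $d^g(u)$ covers the skip term and any separate current-token weight. We define

$$
\text{error}=\frac{\|Y-\sum_gY^g\|^2}{\|Y\|^2},\qquad
\text{gain}=\frac{\sum_g\|Y^g\|^2}{\|Y\|^2}.
$$

The teacher itself has gain one. An accurate student has large gain only if its heads cancel. For $1\le\Gamma<\infty$, the worst-case cost of fixing the rule is

$$
\mathcal E_\mu(H,K)=\sup_{\text{tasks}}\ \inf_{\text{students of gain}\le\Gamma}\ \text{error}.
$$

We omit $\Gamma$ from the notation because none of our bounds depends on it.

## 3 The cost of a fixed rule

This section states the main results. Appendix A proves the upper bounds, and Appendix B proves the lower bounds.

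### 3.1 One fifth per head

**Theorem 1.** *For $1\le\Gamma<\infty$ and $1\le H\le2K$,*

$$
\mathcal E_\mu(H,K)=1-c_\mu\frac HK,\qquad
c_\mu=\begin{cases}1/2,&\mu=0,\\ 1/5,&0<\mu<1,\\ 0,&\mu=1.\end{cases}
$$

At equal width, the classical trapezoidal rule has worst-case error $4/5$. The students in the upper bound keep the teacher's state size, decays and rotations, so a larger state does not improve the worst case. For $H=1$ the theorem holds without a gain bound, because error at most one implies gain at most four.

### 3.2 With more heads

Define

$$
f(x)=\begin{cases}1-x/4,&0\le x\le2,\\ 1/x,&x\ge2,\end{cases}
\qquad
E_m=\frac{f(m-1)}{1+f(m-1)-f(m)}\quad(m\ge1).
\tag{2}
$$

Then $E_1=4/5$, $E_2=3/5$ and $E_m=m/(m^2-m+1)$ for $m\ge3$.

**Theorem 2.** *Let $1\le\Gamma<\infty$ and $H\ge2K$. Then $\mathcal E_0(H,K)=0$ and $\mathcal E_1(H,K)=1$. For $0<\mu<1$,*

$$
\frac KH\le\mathcal E_\mu(H,K)\le E_{\lfloor H/K\rfloor},
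$$

*and the upper bound is an equality when $K=1$.*

*Table 1: Exact worst-case error for one teacher head at bounded gain.*

| Student rule | $H=1$ | $H=2$ | $H=3$ | $H=4$ |
|---|---|---|---|---|
| $\lambda\equiv0$ | $1/2$ | $0$ | $0$ | $0$ |
| $\lambda\equiv1/2$ | $4/5$ | $3/5$ | $3/7$ | $4/13$ |
| $\lambda\equiv1$ | $1$ | $1$ | $1$ | $1$ |

The lower bounds for $0<\mu<1$ extend in two directions, still at bounded gain. They hold unchanged for students that learn $\lambda$ within $[\kappa,1-\kappa]$, for any fixed $\kappa>0$. For students with multi-input, multi-output (MIMO) heads of any fixed rank, the worst-case error is at least $f(H/K)$, which is $3/4$ at equal width.

## 4 Where compensation stops

### 4.1 Short lags and canceling heads

Because the signs are independent, $\|Y\|^2$ is a sum of contributions from the separate lags $i-j$. Let $\rho$ be the share from lags three and above.

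**Proposition 1.** *Let $0<\mu<1$ and $H=K$. On every task, the infimum of the error over students of gain at most one is at most $4\rho/5$. This holds even with every $d^g=0$.*

The construction uses a very large state. It makes $B$ and $C$ correct the current-token term, and it corrects lags one and two as well. In the setting of Section 2, a teacher concentrated on the previous token is therefore easy to imitate.

Longer lags can be corrected if the gain is unlimited.

**Proposition 2.** *For $0\le\mu<1$, every task has a student with $2K$ heads and zero error.*

One head of each pair produces $\beta_b$ plus an unwanted function of the source, and the other subtracts that function. For $0<\mu<1$, Theorem 2 shows that the gain needed for zero error is unbounded over tasks, at every fixed number of heads.

### 4.2 Rare pairs of tokens

The hard teacher stores a rare token, called a *marker*, only when another marker of the same class follows it. It sets $\gamma=0$ and $\beta=1$ on these markers and $\beta=0$ elsewhere.

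A student with $\lambda=1/2$ can recognize a marker as a successor only by giving it a large $\beta$. That marker then has a large $\gamma$, so the head stores it whatever follows. The head must drop it as a source. The resulting matrix of weights on marker pairs has low rank and an almost zero diagonal. One such head recovers at most a quarter of the pairs.

A second part of the task asks for nearly uniform weights on ordinary tokens. A head with large $\beta$ on markers cannot supply them. Each head must then choose between a quarter of the first part and all of the second. Weighting the two parts by $4/5$ and $1/5$ makes both choices worth $1/5$.

In summary, a fixed $\lambda\in(0,1)$ ties a token's weight as a source to its effect as a successor. The other parameters can undo this tie at short lags. At long lags and bounded gain, they cannot always do so.

## 5 Related work

The closest work is Chang et al. (2026), whose split into current-token and past-token weights we use throughout. Their Volterra limit removes $\lambda$ under gradual transitions and smooth inputs. Their oscillating example shows that a reset can matter without smoothness, with the other parameters held fixed. Their $4/9$ ceiling on the lag-one share concerns a constant, nonrotating head, and they show that rotation exceeds it. Our lower bounds allow all these parameters to change. Liu and Lin (2026) show that second-order consistency confines a related endpoint weight to $1/2+O(\Delta)$, which concerns accuracy for a given differential equation.

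Muca Cirone et al. (2024, Theorem 4.3) characterize the closure of continuous-time diagonal selective SSMs. The Fourier construction for Proposition 1 is a discrete counterpart of that result. Insensitivity to order also underlies the error bounds of Heo et al. (2026) for commuting transitions. François et al. (2025) prove white-noise lower bounds for linear recurrences, and those bounds weaken as the state grows. Here teacher and student both have commuting transitions, and the gap holds at every state size.

Two tools in the proofs are classical. A random directed cut contains each edge with probability $1/4$. The comparison of rank and trace in Lemma 1 is the argument behind the bounds of Welch (1974) and Alon (2009).

## 6 Discussion

The compensation observed by Chang et al. does not extend to all learned heads. Our hard teacher has gradual decay and rotation, so rough inputs are enough to separate the rules after refitting. A separate current-token weight does not close the gap, since $d^g$ already includes one. Given such a weight, fixing the past-token rule at $\lambda=0$ has a better worst-case guarantee than fixing it at $1/2$.

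These are worst-case results for one layer. The hard tasks use long sequences and a large teacher head dimension, and the upper bounds use arbitrary functions of the label. The results do not predict language-model loss. The worst-case error for deeper students remains open, as does the error for $H=K\ge2$ without a gain bound.

## A Proofs of the upper bounds

### A.1 Upper bounds in Theorems 1 and 2

The zero student handles $\mu=1$, so let $\mu<1$. We first assign $m\ge1$ student heads to one teacher head. They copy its $x,C,q,\omega$ and write to its output block. One of them supplies the exact current-token term through $d^g$, and the others cancel their own current-token terms through $d^g$.

We choose their step sizes $\Delta'$ and multiply $B$ by a scalar function of the source label. This changes only the past-token weights in (1). By independence of the signs, the squared error is a nonnegative combination of the squared errors in these weights. The same combination of the values $(\gamma_a+\beta_b)^2$ gives the teacher's past-token energy. It therefore suffices to treat one pair of labels $a\ne b$.

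*Two kinds of head.* A *uniform head* has $\Delta'=1$ and $B'=\gamma B$, and produces the weight $\gamma_a$. A *cut head* for a label set $V$ has

$$
\Delta'=\frac{\beta\mathbf 1_V+\tau}{1-\mu},\qquad B'=\mathbf 1_{V^c}B.
$$

As $\tau\downarrow0$, its weight tends to $\beta_b\mathbf 1[a\notin V,\ b\in V]$. We work with these limits.

For one cut head, put each label in $V$ independently with probability $1/2$. For $r\ge2$ cut heads, color the labels independently and uniformly with $r$ colors, and use the color classes. For each $r\ge0$, the pair $(a,b)$ is missed with probability $f(r)$. Otherwise exactly one cut head gives it weight $\beta_b$.

*Mixing two students.* With probability $E_m$, use $m$ cut heads. Otherwise use one uniform head and $m-1$ cut heads. The expected squared error in the weight is

$$
E_m\bigl[\gamma_a^2+f(m)(2\gamma_a\beta_b+\beta_b^2)\bigr]+(1-E_m)f(m-1)\beta_b^2.
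$$

By (2), the coefficient of $\beta_b^2$ equals $E_m$. Since $\gamma_a,\beta_b\ge0$, the expression is at most $E_m(\gamma_a+\beta_b)^2$.

*The rule $\mu=0$.* Here $\Delta'=\beta+\tau$ and $B'=B$ give the weight $\beta_b$ on every pair. A fair random choice between this head and the uniform head has expected squared error $(\gamma_a^2+\beta_b^2)/2\le(\gamma_a+\beta_b)^2/2$. Using both gives zero error.

*Gain and allocation.* In every construction, the squared weights of the student heads sum to at most $\gamma_a^2+\beta_b^2$. The limiting gain is thus at most one. Rescaling the outputs by a factor tending to one keeps the gain at most one for $\tau>0$.

For Theorem 2, give each teacher head $\lfloor H/K\rfloor$ student heads. For Theorem 1, distribute all $H$ heads as evenly as possible, in a uniformly random order. A teacher head that receives $m\in\{0,1,2\}$ heads has expected relative error at most $1-c_\mu m$, and $\mathbb Em=H/K$. Some outcome of the random choices does at least as well as the expectation. ∎

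### A.2 Proof of Proposition 1

Let $\mathcal A$ be the label set and $T$ the sequence length. Write $a$ and $c$ for the labels at $j$ and $i$. Let $\nu\in\{0,\dots,T-1\}^{\mathcal A}$ count the labels at positions $j+1,\dots,i$. We first show that $F_{ij}$ can equal any real function $\Phi(a,\nu,c)$.

Take $q\equiv1$ and one rotation plane, identified with $\mathbb C$, for each $(a',\xi)\in\mathcal A\times\mathbb Z_T^{\mathcal A}$. Label $b$ rotates this plane by $2\pi\xi_b/T$. Let $B(a)$ equal one on the planes with $a'=a$ and zero elsewhere. Then

$$
F_{ij}=e^{-|\nu|_1}\operatorname{Re}\sum_\xi\overline{C_{a,\xi}(c)}\,e^{2\pi\mathrm i\,\xi\cdot\nu/T}.
$$

Fourier inversion of $\nu\mapsto e^{|\nu|_1}\Phi(a,\nu,c)$ gives the required $C$.

Now take a student head from Appendix A.1 with $m=1$ and $\tau>0$, and set $d^g=0$. Its $\gamma$ and $\beta$ are positive. At lags zero, one and two, $(a,\nu,c)$ determines all labels from $j$ to $i$ in order. We can therefore choose $\Phi$ to match the teacher's coefficient at these lags and to keep the student's coefficient at longer lags. The estimate of Appendix A.1 then applies only to lags three and above. The limiting gain is still at most one. ∎

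### A.3 Proof of Proposition 2

Use two student heads per teacher head, copying $x,C,q,\omega$. The first has $\Delta'=(\beta+1)/(1-\mu)$ and $B'=B$. Its past-token weight is $\beta_b+\eta_a$, where $\eta_a=1+\mu(\beta_a+1)/(1-\mu)$. The second has $\Delta'=1$ and $B'=(\gamma-\eta)B$. The weights sum to $\gamma_a+\beta_b$, and $d^g$ corrects the current-token term. ∎

## B Proofs of the lower bounds

We use two conditions on the student, with a fixed $\kappa\in(0,1]$:

$$
\text{(L)}\quad\beta^g\le\gamma^g/\kappa,\qquad\qquad
\text{(U)}\quad\gamma^g\le\beta^g/\kappa.
$$

Both hold if $\lambda\in[\kappa,1-\kappa]$. Condition (L) holds for $\lambda\equiv1$, and (U) holds for $\lambda\equiv0$.

### B.1 A rank inequality

**Lemma 1.** *Let $J$ be block diagonal with $K$ all-ones blocks of size $\ell\times\ell$. If a real matrix $A$ of the same size has rank at most $r$, then*

$$
\|J-A\|_F^2\ge\ell^2(K-r),\qquad
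\|J-A\|_F\ge\ell\sqrt{Kf(r/K)}-|\operatorname{tr}A|.
$$

*Proof.* The case $r=0$ is immediate. Otherwise let $\Pi$ project orthogonally onto the column space of $A$, and set $s=\operatorname{tr}(\Pi J)/\ell$. Since $J/\ell$ is an orthogonal projection of rank $K$, we have $0\le s\le\min(K,r)$ and

$$
\|J-A\|_F^2=\ell^2(K-s)+\|\Pi J-A\|_F^2.
$$

This gives the first bound. Taking the inner product with $\Pi$ gives $\|\Pi J-A\|_F\ge|s\ell-\operatorname{tr}A|/\sqrt r$. By the triangle inequality in $\mathbb R^2$,

$$
\|J-A\|_F\ge\ell\sqrt{K-s+s^2/r}-|\operatorname{tr}A|.
$$

The minimum of $K-s+s^2/r$ over $s\in[0,K]$ is $Kf(r/K)$. ∎

### B.2 The hard task

Fix $w\in(0,1)$. We will take $\delta$ small, then $T$ large, and then $P$ large. All estimates are uniform over the student.

*Tokens.* A fair coin selects the *sparse mode*, with $p=\delta^6$, or the *dense mode*, with $p=\delta$. Each of $T$ context tokens is independently *plain* with probability $1-p$, or a *marker of class* $h\in\{1,\dots,K\}$ with probability $p/K$. The context tokens also receive distinct indices drawn uniformly from $\{1,\dots,P\}$. A label consists of the kind and the index. Token $T+1$ is a query whose label names the mode.

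*Teacher.* In every head, the SSM input $x_j\in\mathbb R^P$ is the unit vector of the token's index times its sign. Queries have input zero. Head $h$ has $\Delta=1$, with $\lambda=0$ on markers of class $h$ and $\lambda=1$ elsewhere. Its state consists of a stationary plane and a plane that rotates by $2\pi h/T$ at every token.

Markers of class $h$ write a fixed unit vector to the stationary plane, and plain tokens write one to the rotating plane. Other tokens have $B=0$. Context tokens have $C=0$. The sparse query reads along the first of these unit vectors, and the dense query reads along the second. We set $q=0$ until Appendix B.6.

The only nonzero output of head $h$ is $\sum_{j\le T}t_{jh}x_j$, at the query. Put $n=T+1-j$ and $\chi_h(n)=\sqrt2\cos(2\pi hn/T)$. Up to a positive factor for each mode, (1) gives

$$
t_{jh}=\begin{cases}
\mathbf 1[u_j\text{ and }u_{j+1}\text{ have class }h],&\text{sparse},\\
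\mathbf 1[u_j\text{ is plain}]\,\bigl(1+\mathbf 1[u_{j+1}\text{ has class }h]\bigr)\chi_h(n),&\text{dense}.
\end{cases}
\tag{3}
$$

We scale $C$ so that the sparse and dense modes carry shares $w$ and $1-w$ of $\|Y\|^2$. These scale factors do not depend on $P$.

### B.3 From outputs to coefficients

The student may change its SSM inputs and combine terms from different positions. This step shows that doing so does not help when $P$ is large.

*Isolating a source.* Let $x_{jh}\in\mathbb R^{KP}$ be $x_j$ placed in output block $h$. These $KT$ vectors are orthonormal. Put $X^g(u)=L^g(u_{T+1})x^g(u)$. Let $\Pi_j$ project orthogonally onto the span of all $d^g(u_{T+1})$ and all $X^g(u_l)$ with $l\le T+1$ and $l\ne j$. Its rank is at most $H(T+1)$.

Given the other tokens, $\Pi_j$ is fixed and the index of $u_j$ is uniform on $P-T+1$ values. Hence

$$
\zeta^2:=\sum_{j,h}|\Pi_jx_{jh}|^2
\qquad\text{satisfies}\qquad
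\mathbb E\zeta^2\le\frac{HT(T+1)}{P-T+1}.
$$

The event $\mathcal G=\{\zeta\le P^{-1/4}\}$ therefore has probability tending to one as $P\to\infty$. It does not depend on the order of the context. Define

$$
k^g_{jh}=\mathbf 1_{\mathcal G}\,\bigl\langle Y^g_{T+1},(I-\Pi_j)x_{jh}\bigr\rangle,\qquad k=\sum_gk^g.
$$

The projection removes every term of (1) except that of source $j$. As a vector in $\mathbb R^K$,

$$
k_j^g=\bigl[\gamma^g(u_j)+\beta^g(u_{j+1})\bigr]F^g_{T+1,j}\,v_j^g,
\tag{4}
$$

where $v^g_{jh}=\mathbf 1_{\mathcal G}\langle X^g(u_j),(I-\Pi_j)x_{jh}\rangle$. The vector $v_j^g$ depends only on the token $u_j$, the unordered context and the query.

*Comparing errors.* The map $y\mapsto(\langle y,x_{jh}\rangle)_{j,h}$ is a contraction and sends $Y_{T+1}$ to $t$. Replacing each $x_{jh}$ by $(I-\Pi_j)x_{jh}$ changes this map by at most $\zeta$ in operator norm. Off $\mathcal G$ we have $k=0$, and $t$ is bounded independently of $P$. Thus $\|t\|=\|Y\|$ and, as $P\to\infty$,

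$$
\|k-t\|\le(1+o(1))\Bigl\|Y-\sum_gY^g\Bigr\|+o(1)\|Y\|,\qquad
\|k^g\|\le(1+o(1))\|Y^g\|.
\tag{5}
$$

From now on we treat each mode separately and rescale so that (3) holds exactly. The norm $\|\cdot\|$ is the $L^2$ norm over the sequence and a uniform position $j\le T$. The gain bound and (5) give, in either mode,

$$
\|k^g\|^2\le\frac{2\Gamma}{\min(w,1-w)}\,\|t\|^2.
\tag{6}
$$

Constants in $O(\cdot)$ depend only on $H,K,\Gamma,w,\kappa$.

*Hiding the successor.* Condition on $j$, the query, the tokens before $j$ and the unordered set $S=\{u_j,\dots,u_T\}$, which has size $n$. For $n\ge2$, the pair $(a,b)=(u_j,u_{j+1})$ is uniform among ordered pairs of distinct elements of $S$. Since the transitions commute, (4) becomes

$$
k_j^g=(\gamma_a^g+\beta_b^g)\,G^g(a),
\tag{7}
$$

where $G^g(a)\in\mathbb R^K$ does not depend on $b$.

*Flat and peaked heads.* Choose $\theta_g\ge0$ so that a uniformly random marker token satisfies

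$$
\Pr(\beta^g\ge\theta_g)\ge\delta,\qquad \Pr(\beta^g>\theta_g)\le\delta.
$$

Call head $g$ *flat* if a uniformly random plain token has $\beta^g\ge\delta^2\theta_g$ with probability at least $\delta$. Otherwise call it *peaked*, in which case $\theta_g>0$. Let $\varphi$ be the number of flat heads. This classification does not depend on the mode.

Consider the $K$ marker classes and, for each $g$, three further sets of tokens: markers with $\beta^g\ge\theta_g$, markers with $\beta^g>\theta_g$, and plain tokens with $\beta^g\ge\delta^2\theta_g$. Call $S$ *typical* if $n\ge\sqrt T$ and the frequency of each of these sets in $S$ is within $\delta^8$ of its probability in the current mode.

The context is an i.i.d. sequence conditioned on having distinct indices. That event has probability at least $1/2$ when $P\ge T^2$. Chebyshev's inequality therefore shows that $S$ is typical with probability $1-o(1)$ as $T\to\infty$.

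### B.4 The sparse mode

**Lemma 2.** *In the sparse mode, for $T$ and $P$ large enough,*

$$
\frac{\|k-t\|^2}{\|t\|^2}\ge1-\frac{H-\varphi}{K}-O(\sqrt\delta).
$$

*Under (L), the lower bound improves to $f((H-\varphi)/K)-O(\sqrt\delta)$.*

*Proof.* Condition as in (7), with $S$ typical. Write $|t|$ and $|k^g|$ for Euclidean norms over all ordered pairs of distinct elements of $S$, and put $Z=\sum_g|k^g|$.

*The marker matrix.* Discard the markers that have $\beta^g>\theta_g$ for some $g$. There are $O(\delta^7n)$ of them. From the rest, choose a set $W$ with exactly

$$
\ell=(1+O(\delta))\,\delta^6n/K
$$

markers of each class. For a source $a\in W$ of class $h$, keep only output coordinate $h$, and write $G_a^g$ for that coordinate of $G^g(a)$. Off the diagonal of $W\times W$, the teacher is then the matrix $J$ of Lemma 1. For large $T$ we also have $|t|=(1+O(\delta))\ell\sqrt K$.

*Three estimates.* By (7),

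$$
|k^g|^2\ge\sum_{a\in W}(G_a^g)^2\sum_{b\in S\setminus\{a\}}(\gamma_a^g+\beta_b^g)^2.
$$

Every weight in the inner sum is at least $\gamma_a^g$. At least $\delta^7n/2$ of them are at least $\theta_g$. If $g$ is flat, at least $\delta n/2$ of them are at least $\delta^2\theta_g$. Therefore

$$
\sum_{a\in W}(G_a^g\gamma_a^g)^2\le\frac{2|k^g|^2}{n},
\tag{8}
$$

$$
\sum_{a\in W}(G_a^g\theta_g)^2\le
\begin{cases}2|k^g|^2/(\delta^7n)&\text{for every }g,\\ 2|k^g|^2/(\delta^5n)&\text{for flat }g.\end{cases}
\tag{9}
$$

*Rank and trace.* On all of $W\times W$, define

$$
A_{ab}=\sum_{g\text{ peaked}}G_a^g\beta_b^g.
$$

This matrix has rank at most $H-\varphi$. Off the diagonal, the student differs from $A$ by the terms $G_a^g\gamma_a^g$ of all heads and the terms $G_a^g\beta_b^g$ of flat heads. The set $W$ has $O(\delta^6n)$ elements, and $\beta_b^g\le\theta_g$ on $W$. By (8) and (9), these two groups of terms have Frobenius norms $O(\delta^3)Z$ and $O(\sqrt\delta)Z$.

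The diagonal of $A$ has norm $O((\delta^7n)^{-1/2})Z$ by (9), and that of $J$ has norm $\sqrt{K\ell}$. Both are at most $\delta(Z+|t|)$ for large $T$. Hence

$$
|k-t|\ge\|J-A\|_F-O(\sqrt\delta)(Z+|t|).
$$

Under (L), Cauchy–Schwarz and (8) also give

$$
|\operatorname{tr}A|\le\kappa^{-1}\sum_g\sum_{a\in W}|G_a^g\gamma_a^g|=O(\delta^3)Z.
$$

Let $\vartheta=f((H-\varphi)/K)$ under (L), and $\vartheta=(1-(H-\varphi)/K)_+$ in general. Lemma 1 yields

$$
\sqrt\vartheta\,|t|\le|k-t|+O(\sqrt\delta)(Z+|t|).
$$

*Averaging.* Divide by $\sqrt{n(n-1)}$ and take $L^2$ norms over the conditioning, restricted to typical $S$. Atypical sets contribute $o(1)$ to $\|t\|^2$, while $\|t\|^2\ge\delta^{12}/(2K)$. With (6), this gives $\|k-t\|\ge(\sqrt\vartheta-O(\sqrt\delta))\|t\|$ for large $T$. ∎

### B.5 The dense mode

**Lemma 3.** *In the dense mode, under (U) and for $T$ and $P$ large enough,*

$$
\frac{\|k-t\|^2}{\|t\|^2}\ge\Bigl(1-\frac\varphi K\Bigr)_+-O(\sqrt\delta).
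$$

*Proof.* We may assume $\varphi<K$.

*Peaked heads.* Fix a peaked head $g$. With probability $1-O(\delta)$, the set $S$ is typical and the source $a$ is plain with $\beta_a^g<\delta^2\theta_g$. Condition as in (7) and on such a source, and put $s_b=\gamma_a^g+\beta_b^g$ for $b\in S\setminus\{a\}$.

At least $\delta^2n/2$ markers have $s_b\ge\theta_g$, so $|s|\ge\delta\theta_g\sqrt{n/2}$. By (U), all but $3\delta n$ tokens have $s_b\le2\delta^2\theta_g/\kappa$. Thus

$$
\sum_bs_b\le\sqrt{3\delta n}\,|s|+2n\delta^2\theta_g/\kappa=O(\sqrt\delta)\sqrt n\,|s|.
$$

By (7), the conditional mean of $|k_j^g|$ is at most $O(\sqrt\delta)$ times its conditional root mean square. Cauchy–Schwarz handles the exceptional event of probability $O(\delta)$. Since $\|t\|=O(1)$, (6) gives

$$
\mathbb E|k_j^g|\le O(\sqrt\delta)\|k^g\|=O(\sqrt\delta).
\tag{10}
$$

*Flat heads.* Let $\chi=(\chi_h(n))_{h\le K}$. For $T>2K$ we have $\mathbb E\chi\chi^\top=I$, and (3) gives $\|t-\chi\|=O(\sqrt\delta)$. Let $Q$ project $\mathbb R^K$ onto the orthogonal complement of the vectors $v_j^g$ of the flat heads.

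Given the unordered context and the query, the token $u_j$ is uniform on the context and independent of $j$. Hence $Q$ is independent of $\chi$. The vector $\psi=Q\chi$ therefore satisfies

$$
\mathbb E\langle\psi,\chi\rangle=\|\psi\|^2=\mathbb E\operatorname{tr}Q\ge K-\varphi\ge1.
$$

For flat $g$, (4) gives $\langle\psi,k_j^g\rangle=0$. For peaked $g$, (10) and $|\psi|\le\sqrt{2K}$ give $|\mathbb E\langle\psi,k_j^g\rangle|=O(\sqrt\delta)$. Consequently

$$
\|\chi-k\|\ge\frac{\mathbb E\langle\psi,\chi-k_j\rangle}{\|\psi\|}\ge\sqrt{K-\varphi}-O(\sqrt\delta).
$$

The claim follows from $\|\chi\|^2=K$ and $\|t-\chi\|=O(\sqrt\delta)$. ∎

### B.6 Lower bounds in Theorems 1 and 2

Fix $\varepsilon>0$. By (5) and Lemmas 2 and 3, we can choose $\delta,T,P$ so that every student of gain at most $\Gamma$ satisfying (L) and (U) has error at least

$$
w\,f\Bigl(\frac{H-\varphi}{K}\Bigr)+(1-w)\Bigl(1-\frac\varphi K\Bigr)_+-\varepsilon.
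\tag{11}
$$

*Interior rules.* Take $w=4/5$ and use $f(x)\ge1-x/4$. The terms in $\varphi$ cancel, so (11) is at least $1-H/(5K)-\varepsilon$. Letting $w\to1$ instead gives the lower bound $f(H/K)$, which equals $K/H$ for $H\ge2K$.

For $K=1$, take $w=1/(1+f(H-1)-f(H))$. If $\varphi=0$, then (11) equals $wf(H)+1-w-\varepsilon=E_H-\varepsilon$. If $\varphi\ge1$, it is at least $wf(H-1)-\varepsilon=E_H-\varepsilon$.

*Endpoint rules.* For $\mu=0$, combine the first bound of Lemma 2 with Lemma 3 at $w=1/2$. This gives $1-H/(2K)-\varepsilon$. For $\mu=1$, every $\theta_g$ is zero, so $\varphi=H$. Lemma 2 and $w\to1$ give the lower bound one.

*Positive decay.* On a fixed token distribution, $Y$ is continuous in the teacher's parameters. Apply the argument with $2\Gamma$ in place of $\Gamma$, and then make $q>0$ sufficiently small. A student of gain at most $\Gamma$ for the new teacher has gain at most $2\Gamma$ for the old one, and its error changes by an arbitrarily small amount. The same perturbation can move the teacher's $\lambda$ into $(0,1)$. Letting $\varepsilon\to0$ completes both theorems. ∎

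*The extensions in Section 3.2.* The proof for interior rules used only (L) and (U), so it covers learned $\lambda\in[\kappa,1-\kappa]$. A rank-$r$ MIMO head replaces $x$, $B$ and $C$ by matrices with $r$ columns and keeps the scalar weights in (1). Each source then contributes a vector in a subspace of dimension at most $r^2$, determined by that source and the query. Define $\Pi_j$ using these subspaces in place of the vectors $X^g(u_l)$. Its rank is at most $Hr^2(T+1)$, so (5)–(7) and Lemma 2 still hold. Letting $w\to1$ gives the lower bound $f(H/K)$.
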